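# ON FABIAN'S OPTIMAL DESIGN IN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Fabian (1968) considered a version of the Kiefer-Wolfowitz procedure in which a derivative is estimated from central differences at $m$ points $0<u_1<\cdots<u_m\le 1$. A proportion $\xi_j$ of the observations is spent on the $j$th difference, and the differences are combined with coefficients $v_j$ which remove the derivatives of orders $3,5,\cdots,2m-1$. His main theorem finds the design minimizing the variance factor $\sum v_j^2/\xi_j$, shows that it is unique, and gives its constants in closed form.

We prove the whole of that theorem, for every $m\ge1$, from one trigonometric identity in a variable $t$ (Lemma 3.1). At $t=0$ the identity yields the lower bound and the conditions for equality. At $t=\arcsin u_k$, for the optimal points, all its terms but one vanish, and it yields $v_k$. The proof uses no theorem on optimal designs or best approximation, no interpolation formula, and no differentiation. The result is stated as Theorem 4.1.

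**2. Introduction.** Throughout, $m$ is a positive integer, $s=2m$, $n=2m-1$, and $\delta_{ij}$ is the Kronecker symbol. Sums over $j$ run from $1$ to $m$. A *design* is a pair $[u,\xi]$ with

$$0<u_1<\cdots<u_m\le1,\qquad \xi_j\ge0,\qquad \textstyle\sum_j\xi_j=1. \tag{2.1}$$

Its coefficients $v_j$ depend on $u$ alone. They are defined by the nonsingular system, of Vandermonde type,

$$\textstyle\sum_j v_ju_j^{2i-1}=\tfrac12\delta_{i1},\qquad i=1,\cdots,m. \tag{2.2}$$

The quantity to be minimized is

$$V=\textstyle\sum_j v_j^2/\xi_j. \tag{2.3}$$

We shall see that no $v_j$ is zero, so that $V=+\infty$ if some $\xi_j=0$.

The criterion comes from formula (2.7) of Fabian (1968). Under the regularity conditions imposed there, the normalized mean square error of the procedure tends to $K_0V+K_1\prod u_j^4$, with $K_0,K_1$ independent of the design. This limit only motivates the problem, and we neither use nor reprove it. Like Fabian's Theorem 5.1, our result concerns $V$ alone. A related problem, with the product of the points prescribed, is solved by Erickson, Fabian and Mařík (1995).

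Fabian passes to a regression problem on an interval $[\epsilon,1]$, verifies that certain powers form a Chebyshev system, and applies Theorem 3 of Kiefer and Wolfowitz (1959). He finds the weights with the help of a trigonometric sum from that paper, and normalizes them through the coefficients and critical points of a Chebyshev polynomial.

The usual route to results of this kind has two parts. A bounded polynomial gives a lower bound for the variance, and Lagrange interpolation at its extremal points gives the weights. It goes back to Elfving (1952), Hoel and Levine (1964) and Studden (1968). Dette, Melas and Shpilev (2019, Theorem 3.1) follow it for polynomial regression without intercept. The shortest computation of the present coefficients known to us is Lemma A.1 of Wu et al. (2026). It forms the polynomial vanishing at the $2m$ Chebyshev extremal points, evaluates its derivative at the interior points and at the end points, and differentiates the Lagrange polynomials at zero. The coefficients also follow from the formula of M. Riesz (1914) for the derivative of a trigonometric polynomial. Wierichs et al. (2022) obtain that formula by interpolating with Dirichlet kernels and differentiating, and Lai et al. (2025) prove its variance optimality in the trigonometric setting.

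Our proof owes to this tradition both the idea of the lower bound and the use of the Dirichlet kernel. Indeed $\sin nt$ below is, up to sign, the Chebyshev polynomial in $\sin t$, and the vanishing of the kernel at equidistant points is the fact behind trigonometric interpolation. The simplification consists in rewriting (2.2) so that all its right-hand sides equal $1$; see (3.1.3). One summation of these equations then does the work of both parts of the usual route. No node polynomial has to be found or differentiated, and the coefficients come out already normalized.

**3. A preliminary lemma.** Write $u_j=\sin t_j$ with $0<t_1<\cdots<t_m\le\pi/2$, and let

$$D(t)=\textstyle\sum_{|r|<m}\cos 2rt$$

be the Dirichlet kernel, the sum being over $n$ integers $r$. Since $2\sin t\cos2rt=\sin(2r+1)t-\sin(2r-1)t$, the sum for $D(t)\sin t$ telescopes, and

$$D(t)\sin t=\sin nt. \tag{3.1}$$

From the definition and (3.1),

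$$D(0)=D(\pi)=n,\qquad D(l\pi/n)=0\quad\text{for integers } l \text{ with } 0<|l|<n. \tag{3.2}$$

LEMMA 3.1. *For every $u$ as in (2.1), all the $v_j$ are different from zero, and*

$$\textstyle\sum_j v_ju_j\,[D(t_j-t)+D(t_j+t)]=D(t)\qquad\text{for all real } t. \tag{3.1.1}$$

PROOF. By linearity, (2.2) gives

$$\textstyle 2\sum_j v_ju_j\,q(u_j^2)=q(0) \tag{3.1.2}$$

for every polynomial $q$ of degree less than $m$. For $q(y)=\prod_{i\ne j}(y-u_i^2)$ only the $j$th term remains and $q(0)\ne0$. Hence $v_j\neq0$.

The function $\cos 2rx$ is a polynomial of degree $|r|$ in $\cos2x=1-2\sin^2x$. So $\cos2rx=q(\sin^2x)$ with $q$ of degree $|r|$ and $q(0)=1$, and (3.1.2) becomes

$$\textstyle 2\sum_j v_ju_j\cos 2rt_j=1,\qquad |r|<m. \tag{3.1.3}$$

Multiply by $\cos2rt$, use $2\cos a\cos b=\cos(a-b)+\cos(a+b)$, and sum over $r$. This gives (3.1.1).

**4. The design of least variance.**

THEOREM 4.1 (Fabian (1968), Theorem 5.1). *Among the designs (2.1), exactly one minimizes $V$. It is given, for $j=1,\cdots,m$, by*

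$$u_j=\cos[(m-j)\pi/(2m-1)], \tag{4.1.1}$$

$$\xi_j=[s(m-1)+\tfrac12]^{-1}u_j^{-2}(1-\tfrac12\delta_{mj}). \tag{4.1.2}$$

*Its coefficients are*

$$v_j=(s-1)^{-1}(-1)^{j-1}u_j^{-2}(1-\tfrac12\delta_{mj}), \tag{4.1.3}$$

*and it satisfies*

$$V=\tfrac14(s-1)^2,\qquad \textstyle\prod_{j=1}^m u_j^4=2^{-4(m-1)}. \tag{4.1.4}$$

PROOF. Put $t=0$ in (3.1.1). By (3.1) we get, for every $u$,

$$\textstyle\sum_j v_j\sin nt_j=\tfrac12n. \tag{4.1.5}$$

We may suppose that all $\xi_j>0$, since otherwise $V=+\infty$. Then

$$V=\tfrac14n^2+\textstyle\sum_j\xi_j^{-1}\bigl(v_j-\tfrac12n\xi_j\sin nt_j\bigr)^2+\tfrac14n^2\sum_j\xi_j\cos^2nt_j, \tag{4.1.6}$$

as one sees by expanding the squares and using (4.1.5) and $\sum\xi_j=1$. Thus $V\ge\frac14n^2=\frac14(s-1)^2$, with equality if and only if

$$\cos nt_j=0\quad\text{and}\quad v_j=\tfrac12n\xi_j\sin nt_j\qquad\text{for every } j. \tag{4.1.7}$$

We show that exactly one design satisfies (4.1.7). The function $\cos nt$ has just $m$ zeros in $(0,\pi/2]$, so the first condition means that

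$$t_j=(2j-1)\pi/(2n)=\pi/2-(m-j)\pi/n,$$

which is (4.1.1). For these angles $\sin nt_j=(-1)^{j-1}$.

Now put $t=t_k$ in (3.1.1). The arguments of $D$ on the left are $(j-k)\pi/n$ and $(j+k-1)\pi/n$. By (3.2), the first contributes only when $j=k$, and the second only when $j=k=m$. Therefore

$$n(1+\delta_{mk})\,v_ku_k=D(t_k)=(-1)^{k-1}/u_k,$$

which is (4.1.3). The second condition in (4.1.7) now means that

$$\xi_j=2n^{-1}v_j\sin nt_j=2n^{-2}u_j^{-2}(1-\tfrac12\delta_{mj}),$$

which is (4.1.2), because $\frac12n^2=s(m-1)+\frac12$. These numbers are positive, and their sum is $1$ by (4.1.5). So they do define a design, and it is the only minimizer.

The product is found by the classical doubling argument. We have $u_m=1$ and

$$2u_{m-k}=2\cos(k\pi/n)=\sin(2k\pi/n)/\sin(k\pi/n),\qquad k=1,\cdots,m-1.$$

In the numerator, $2k$ may be replaced by $\min(2k,\,n-2k)$. As $n$ is odd, these $m-1$ integers are distinct, and they lie in $\{1,\cdots,m-1\}$. The numerators are thus a permutation of the denominators. Hence $\prod_{j<m}2u_j=1$, which finishes the proof of (4.1.4) and of the theorem.

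EXAMPLE 4.2. Let $m=2$. Then $D(t)=1+2\cos2t$, and the optimal angles are $\pi/6$ and $\pi/2$, so that $u=[\frac12,1]$. At $t=\pi/6$ and $t=\pi/2$, identity (3.1.1) reads $\frac32v_1=2$ and $6v_2=-1$. Hence $v=[\frac43,-\frac16]$, $\xi=[\frac89,\frac19]$ and $V=\frac94$.

REMARK 4.3. The same proof shows that nothing is gained by changing the number of points. Take $M$ distinct points in $(0,1]$, positive $\xi_j$ with sum $1$, and any $v$ satisfying the $m$ equations (2.2), all sums over $j$ now running to $M$. The derivations of (3.1.1), (3.1.2) and (4.1.6) are unchanged, so $V\ge\frac14n^2$. Equality requires $\cos nt_j=0$ for every $j$, and hence $M\le m$. The case $M<m$ is impossible, since $q(y)=\prod_{j=1}^M(y-u_j^2)$ would contradict (3.1.2). So equality holds only for the design of Theorem 4.1.

## REFERENCES

DETTE, H., MELAS, V. B. and SHPILEV, P. (2019). Optimal designs for estimating individual coefficients in polynomial regression with no intercept. arXiv:1906.08343.

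ELFVING, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23** 255–262.

ERICKSON, R. V., FABIAN, V. and MAŘÍK, J. (1995). An optimum design for estimating the first derivative. *Ann. Statist.* **23** 1234–1247.

FABIAN, V. (1968). On the choice of design in stochastic approximation methods. *Ann. Math. Statist.* **39** 457–465.

HOEL, P. G. and LEVINE, A. (1964). Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.* **35** 1553–1560.

KIEFER, J. and WOLFOWITZ, J. (1959). Optimum designs in regression problems. *Ann. Math. Statist.* **30** 271–294.

LAI, Z., HU, J., AN, D. and WEN, Z. (2025). Extended parameter shift rules with minimal derivative variance for parameterized quantum circuits. arXiv:2508.08802.

RIESZ, M. (1914). Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Deutsch. Math.-Verein.* **23** 354–368.

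STUDDEN, W. J. (1968). Optimal designs on Tchebycheff points. *Ann. Math. Statist.* **39** 1435–1447.

WIERICHS, D., IZAAC, J., WANG, C. and LIN, C. Y.-Y. (2022). General parameter-shift rules for quantum gradients. *Quantum* **6** 677.

WU, W., ZHANG, H., ZHANG, C., LI, Y., ZHENG, C., FANG, C., LI, H. and LIN, Z. (2026). The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638.
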